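# Dirichlet Boundary Control of Convection Diffusion PDEs with Vanishing Diffusion: The Eddies of a Nondegenerate Open Planar Flow Are Controlled for Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit $\varepsilon\to0$ of an $L^2$ Dirichlet boundary control problem for $-\varepsilon\Delta y+\mathbf b\cdot\nabla y=0$ on a convex polygon when the flow has closed streamlines. The field $\mathbf b$ is smooth and divergence free, its stagnation points are nondegenerate and interior, and it is tangent to the boundary at no more than finitely many points. No characteristic joins the boundary to an eddy, that is, to a maximal region enclosed by closed streamlines. We obtain two results. First, the eddies can nevertheless be brought to arbitrary, mutually independent constant values by bounded controls whose cost tends to zero. Consequently the optimal controls and states converge strongly to explicit limits. On each eddy the limit state is the mean of the target, whatever the regularization parameter. Second, if the separatrices cross the boundary transversally, the control-to-state operator has exactly one singular value of order $\varepsilon^{-1/4}$ for each eddy, and all the others are $O(|\log\varepsilon|^{1/2})$.

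## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon with boundary $\Gamma$ and outward normal $\mathbf n$. Let $\mathbf b=(-\partial_2\psi,\partial_1\psi)$ for a stream function $\psi\in C^\infty(\mathbb R^2)$. Given $y_d\in L^2(\Omega)$ and $\gamma>0$, we minimize

$$J_\varepsilon(u)=\frac12\|y-y_d\|^2_{L^2(\Omega)}+\frac\gamma2\|u\|^2_{L^2(\Gamma)}\tag{1.1}$$

over $u\in L^2(\Gamma)$, where the state solves

$$-\varepsilon\Delta y+\mathbf b\cdot\nabla y=0\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma.\tag{1.2}$$

This is the problem of Hu, Mateos, Singler and Zhang [15], with convection field $\boldsymbol\beta=\mathbf b/\varepsilon$ and no forcing. Their equation has no reaction term, and their structural condition $\nabla\cdot\boldsymbol\beta\le0$ permits recirculation. This suggests a question: *when convection dominates, what can a boundary control achieve inside a recirculation region, and at what cost?*

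Dirichlet control without convection has been studied extensively; see, e.g., [1, 6]. For convection diffusion equations, [15, 12] treat well-posedness, regularity and hybridizable discontinuous Galerkin (HDG) approximation. Embedded and local DG methods are analyzed in [7, 4], and an HDG method for the convection dominated case in [8]. Inflow control of time dependent pure transport is studied in [17]. Singular limits of control problems go back to Lions [18]. For null control of transport diffusion equations, characteristics that miss the control region make the cost grow exponentially [14]. We know of no earlier work that identifies the limit of (1.1)–(1.2) in the presence of closed streamlines.

Much more is known about the uncontrolled equation. Solutions become constant inside closed streamlines, by the Prandtl–Batchelor mechanism [3]; see also [5, 11]. Layers of width $\sqrt\varepsilon$ form along separatrices [9, 10, 16]. The closest work is that of Novikov, Papanicolaou and Ryzhik [19], who reduce the Dirichlet problem in a cellular flow, with prescribed data, to heat equations on the graph of separatrices. For control we need two further things: the range of the response when the data vary on the scale of the layer, and estimates for data that are only square integrable.

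The optimal pair $(u_\varepsilon,y_\varepsilon)$ satisfies (1.2) and

$$-\varepsilon\Delta z-\mathbf b\cdot\nabla z=y_\varepsilon-y_d\ \text{ in }\Omega,\qquad z=0,\quad \gamma u_\varepsilon=\varepsilon\partial_{\mathbf n}z\ \text{ on }\Gamma.$$

Setting $\varepsilon=0$ disconnects the eddies from the control. We prove that the true limit is quite different. Suppose that the stagnation points are nondegenerate and interior, and that $\mathbf b\cdot\mathbf n$ has finitely many zeros near the separatrices. Then each eddy carries one constant that the controller can choose independently and at no cost (Theorems 4.1 and 4.2). This includes eddies that are completely surrounded by other eddies. If the separatrices are also transversal to $\Gamma$, the control norm needed to set these constants has exact order $\varepsilon^{1/4}$ (Theorem 4.3).

For instance, take the flow with $K^2$ square cells in Section 5, and let $y_d$ be constant on each cell and zero elsewhere. For every $\gamma>0$,

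$$\|u_\varepsilon\|_{L^2(\Gamma)}\to0\qquad\text{and}\qquad\|y_\varepsilon-y_d\|_{L^2(\Omega)}\to0 .$$

The singular values of the control-to-state operator satisfy

$$\sigma_i\simeq\varepsilon^{-1/4}\quad(i\le K^2),\qquad\sigma_i\simeq|\log\varepsilon|^{1/2}\quad(\text{each fixed } i>K^2).$$

The proof uses the classical duality between controllability and unique continuation. Its main point is that zero propagates through the whole separatrix graph: a heat profile is analytic, and at each saddle half of it is passed to the next edge. The layer variables are those of Childress [9, 19]. Testing with first integrals is used in [5], multipliers that increase along streamlines in [2], and a dual norm of the convective derivative in [10].

We emphasize that our results concern the continuous problem. They do not cover discretizations, separatrices that run along a wall, or three dimensions. The bound on the controls in Theorem 4.1 comes from a compactness argument and is not explicit.

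## 2. Analysis of the Dirichlet Control Problem

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\Gamma$ for those of $L^2(\Gamma)$. For $V\subset\overline\Omega$, let

$$\|w\|_V=\|w\|_{L^2(V)},\qquad\|w\|_{b,V}=\|\,|\mathbf b|\,w\|_V,\qquad\|w\|_b=\|w\|_{b,\Omega}.$$

Unless stated otherwise, $\varepsilon$ is small and the constants in $\lesssim$ and $\simeq$ depend only on $\Omega$ and $\psi$. Throughout, we assume:

**(A1)** The critical points of $\psi$ in $\overline\Omega$ are nondegenerate and lie in $\Omega$.

### 2.1. Study of the state equation

Let $L^*=-\varepsilon\Delta-\mathbf b\cdot\nabla$. For $u\in L^2(\Gamma)$, the very weak solution $y=S_\varepsilon u$ of (1.2) is defined by

$$(y,L^*z)=-\varepsilon\langle u,\partial_{\mathbf n}z\rangle\qquad\forall z\in H^2(\Omega)\cap H^1_0(\Omega).\tag{2.1}$$

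For fixed $\varepsilon$, the operator $S_\varepsilon$ is bounded from $L^2(\Gamma)$ to $H^{1/2}(\Omega)$ and gives the variational solution for regular data [15, Lemma 2.4]. It is therefore compact into $L^2(\Omega)$. Solutions are smooth in $\Omega$. By the maximum principle and density, $S_\varepsilon$ preserves positivity, and $S_\varepsilon1=1$. Hence

$$\|S_\varepsilon v\|_{L^\infty}\le\|v\|_{L^\infty},\qquad(S_\varepsilon v)^2\le S_\varepsilon(v^2)\qquad\forall v\in L^\infty(\Gamma).\tag{2.2}$$

A *first integral* is a function $\Phi\in H^1(\Omega)$ with $\mathbf b\cdot\nabla\Phi=0$. Let $\Phi$ and $\chi$ be compactly supported first integrals, with $\chi$ Lipschitz. Testing (1.2) with $\Phi$ and with $\chi^2y$ gives

$$(\nabla y,\nabla\Phi)=0,\qquad\|\nabla(\chi y)\|=\|y\nabla\chi\|.\tag{2.3}$$

**Definition 2.1.** A *closed streamline* is a nonconstant periodic orbit of $\mathbf b$ contained in $\Omega$, and a *disc* is the open region it encloses. Let $E$ be the union of all discs. The *eddies* are the connected components of $E$.

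Let $\Gamma_-$ and $\Gamma_+$ be the sets of non-corner points where $\mathbf b\cdot\mathbf n<0$ and $\mathbf b\cdot\mathbf n>0$, respectively. Let $X(\tau,p)$ be the flow of $\mathbf b$. Let $\Gamma_*$ be the relatively open set of $p\in\Gamma_-$ whose trajectory first returns to $\Gamma$ at a finite time $T(p)$ and at a point of $\Gamma_+$. Set

$$O=\{X(\tau,p):p\in\Gamma_*,\ 0<\tau<T(p)\}.$$

On $O$ we have $dx=|\mathbf b\cdot\mathbf n|(p)\,d\tau\,dp$.

**Lemma 2.2.** *There are finitely many eddies $E_1,\dots,E_m$. Each is an increasing union of discs, its boundary is connected, and $\psi$ is constant on its boundary. The sets $O$ and $E$ are disjoint, and $\Omega\setminus(O\cup E)$ and $\Gamma_-\setminus\Gamma_*$ are null sets.*

*Proof.* Two discs are disjoint or nested, and each contains a critical point. The level curves near a closed streamline are closed streamlines, so the closure of a disc lies in a larger disc. Thus there are finitely many eddies, and each is the union of an increasing sequence of discs $D_i$. An eddy is therefore simply connected, so its boundary is connected, and $\psi=\lim\psi|_{\partial D_i}$ there. A trajectory starting on $\Gamma$ cannot enter a disc, so $O\cap E=\emptyset$.

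Apply Sard's theorem to $\psi$ and to its restrictions to the sides. Almost every level set then consists of closed streamlines and trajectories from $\Gamma_*$ to $\Gamma_+$. The remaining levels occupy null sets, since $\nabla\psi\ne0$ a.e. in $\Omega$ and the tangential derivative of $\psi$ is nonzero on $\Gamma_-$. ∎

Let $\mathcal G_0$ be the closed subspace of pairs $(u,y)\in L^2(\Gamma)\times L^2(\Omega)$ such that

$$y(X(\tau,p))=u(p)\ \text{ a.e. in }O,\qquad y\text{ is constant on each }E_j .$$

This definition imposes no relation between $u$ and the $m$ constants.

**Lemma 2.3.** *Suppose that $v_\varepsilon\rightharpoonup v$ in $L^2(\Gamma)$ and $S_\varepsilon v_\varepsilon\rightharpoonup y$ in $L^2(\Omega)$ along a sequence $\varepsilon\to0$. Then $(v,y)\in\mathcal G_0$, and $S_\varepsilon v_\varepsilon\rightharpoonup y$ in $H^1_{\rm loc}(E)$. If, further, the $v_\varepsilon$ are uniformly bounded and converge strongly, then $S_\varepsilon v_\varepsilon\to y$ strongly in $L^2(\Omega)$.*

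*Proof.* Compactly supported test functions in (2.1) give $\mathbf b\cdot\nabla y=0$. Near a point of $\Gamma_*$, choose Cartesian coordinates in which $\Omega=\{x_2>0\}$, so that $b_2>0$. For smooth $\varphi$ supported near this point, take

$$z=\varphi\,(1-e^{-\vartheta/\varepsilon}),\qquad\vartheta=b_2(x_1,0)\,x_2 .$$

Since $\mathbf b\cdot\nabla\vartheta-|\nabla\vartheta|^2=O(x_2)$, we have $|L^*(\varphi e^{-\vartheta/\varepsilon})|\le C(1+x_2/\varepsilon)e^{-x_2/(C\varepsilon)}$. Thus $L^*z\to-\mathbf b\cdot\nabla\varphi$ in $L^2(\Omega)$, and (2.1) gives

$$-(y,\mathbf b\cdot\nabla\varphi)=\langle v,|\mathbf b\cdot\mathbf n|\varphi\rangle .$$

In the coordinates $(\tau,p)$, it follows that $y(X(\tau,p))=v(p)$.

Next let $D$ be a disc. A cutoff function of $\psi$ near $\partial D$, extended by constants, is a compactly supported first integral $\chi$ equal to $1$ near $\overline D$. By (2.3), the states are bounded in $H^1$ near $\overline D$. Near $\partial D$ the limit $y$ is an $H^1$ function of $\psi$, so it has a constant trace $\kappa$ on $\partial D$. Taking $\Phi=(y-\kappa)1_D$ in (2.3) and passing to the limit gives $\|\nabla y\|_D=0$. Hence $(v,y)\in\mathcal G_0$.

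Under the additional hypotheses the states are uniformly bounded, so they converge strongly on $E$. By (2.2) and the first part applied to $v_\varepsilon^2$,

$$\limsup\int_O(S_\varepsilon v_\varepsilon)^2\le\lim\int_OS_\varepsilon(v_\varepsilon^2)=\int_Oy^2 .$$

This gives strong convergence on $O$. ∎

### 2.2. Study of the control problem

Give $L^2(\Gamma)\times L^2(\Omega)$ the squared norm $\gamma\|u\|_\Gamma^2+\|y\|^2$. The optimal pair $(u_\varepsilon,y_\varepsilon)$ is the orthogonal projection of $(0,y_d)$ onto the graph of $S_\varepsilon$.

Let $(u_0,y_0)$ be the projection of $(0,y_d)$ onto $\mathcal G_0$. This minimization decouples over the trajectories and the eddies, and gives

$$u_0(p)=\frac{|\mathbf b\cdot\mathbf n|(p)\int_0^{T(p)}y_d(X(\tau,p))\,d\tau}{\gamma+|\mathbf b\cdot\mathbf n|(p)\,T(p)}\ \text{ on }\Gamma_*,\qquad u_0=0\ \text{ on }\Gamma\setminus\Gamma_*,\tag{2.4}$$

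$$y_0(X(\tau,p))=u_0(p)\ \text{ in }O,\qquad y_0=\frac1{|E_j|}\int_{E_j}y_d\ \text{ in }E_j.\tag{2.5}$$

Lemma 2.3 shows that all weak limits of the graphs lie in $\mathcal G_0$. The main task is to show that all of $\mathcal G_0$ is reached.

## 3. Separatrices and Layer Coordinates

A *contour* is a connected component of a level set of $\psi|_{\overline\Omega}$. Let $\Sigma$ be the union of the finitely many contours that contain the boundary of an eddy or a saddle outside $E$. We call these the *separatrices*. From now on we also assume:

**(A2)** Every point of $\Sigma\cap\Gamma$ has a punctured neighborhood in $\Gamma$ on which $\mathbf b\cdot\mathbf n\ne0$.

This holds if $\mathbf b\cdot\mathbf n$ has finitely many zeros. It also allows impermeable walls that $\Sigma$ does not touch.

### 3.1. The separatrix graph

By (A1) and (A2), $\Sigma$ is a finite graph, and each of its contours is isolated in its level set. The vertices are the saddles on $\Sigma$ and the points of $\Sigma\cap\Gamma$. We orient the edges by $\mathbf b$. Each saddle has two incoming and two outgoing edges.

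**Lemma 3.1.** *A contour that meets $E$ is contained in $E$; in particular $\Sigma\cap E=\emptyset$. Every contour of $\Sigma$ meets $\Gamma$. Every edge is the last edge of a directed path that starts on $\Gamma$ and whose intermediate vertices are saddles.*

*Proof.* A closed streamline is an entire contour, so a contour that meets a disc stays in that disc. This proves the first assertion.

Suppose that a contour $C\subset\Sigma$ at level $c$ lies in $\Omega$. For small $\eta$, the component of $\{|\psi-c|\le\eta\}$ containing $C$ is then bounded by closed streamlines. The outermost one encloses $C$, which contradicts $\Sigma\cap E=\emptyset$.

Fix an edge $e$. Let $R$ consist of $e$ and all edges from which $e$ can be reached through saddles. Suppose that no edge of $R$ starts on $\Gamma$, and let $V$ be the set of their initial vertices. All $2|V|$ edges ending in $V$ belong to $R$, and $R$ is contained in the set of $2|V|$ edges starting in $V$. The three sets of edges therefore coincide. Together with $V$ they form a contour of $\Sigma$ that misses $\Gamma$, a contradiction. ∎

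### 3.2. Coordinates

Near a saddle at level $c$, the Morse lemma gives coordinates $\xi$ with

$$\psi-c=\xi_1\xi_2,\qquad\mathbf b\cdot\nabla=\lambda(\xi)\,(-\xi_1\partial_{\xi_1}+\xi_2\partial_{\xi_2}),\qquad\lambda>0.\tag{3.1}$$

**Lemma 3.2.** *Near $\Sigma$ there is a smooth function $t$, defined locally up to additive constants, such that*

$$\mathbf b\cdot\nabla t=|\mathbf b|^2\ \text{ on }\Sigma,\qquad\mathbf b\cdot\nabla t\simeq|\mathbf b|^2,\qquad|\nabla t|\lesssim|\mathbf b| .$$

*Proof.* On each edge let $t=\int|\mathbf b|\,dl$, where $dl$ is arclength. Near a saddle, extend it as $t=t_1(\xi_1)+t_2(\xi_2)$, where

$$t_1'=-\xi_1\,\frac{|\nabla\xi_2|^2}{\lambda}(\xi_1,0),\qquad t_2'=\xi_2\,\frac{|\nabla\xi_1|^2}{\lambda}(0,\xi_2).$$

The three properties follow from (3.1) and $|\mathbf b|\simeq|\xi|$. Away from the saddles, any smooth extension has these properties close to $\Sigma$. Match the additive constants along each edge and join the extensions by a partition of unity. ∎

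Fix a small $\eta\in(0,1/2)$. For each contour of $\Sigma$, at level $c$, take the component of $\{x\in\overline\Omega:|\psi-c|<\eta\}$ that contains it. Let $\mathcal U$ be the union of these components. They shrink to $\Sigma$ as $\eta\to0$. We may therefore assume that their closures are disjoint and that Lemma 3.2 holds on $\overline{\mathcal U}$. We may also assume that $\overline{\mathcal U}\setminus\Sigma$ contains no critical point, no corner, and no zero of $\mathbf b\cdot\mathbf n$ or of $\psi-c$. On $\mathcal U$ set

$$r=|\psi-c|,\qquad s=(\psi-c)/\sqrt\varepsilon .$$

Extended by the value $\eta$ outside $\mathcal U$, the function $r$ is a Lipschitz first integral.

We call the components of $\mathcal U\setminus\Sigma$ *bands*. On a band, $r$ is a proper submersion onto $(0,\eta)$, and its restriction to $\Gamma$ has no critical points. A band is thus a smooth family of streamlines, one for each value of $r$. Either all are closed, and we call the band a *ring*, or all run from $\Gamma_-$ to $\Gamma_+$, and we call it a *strip*. Flow boxes and (3.1) show that these streamlines converge to a directed chain of edges as $r\to0$.

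**Lemma 3.3.**

*(a) Each edge borders two bands, one for each sign of $\psi-c$. If $e$ ends and $e'$ starts at the same saddle, then $e'$ follows $e$ in the chain of some band.*

*(b) An edge that starts on $\Gamma$ is the first edge of a strip.*

*(c) Each eddy $E_j$ contains exactly one band $B_j$. It is a ring, and $E_j\setminus B_j$ is compact. All other bands are strips disjoint from $E$.*

*Proof.* (a) The function $\psi-c$ changes sign across an edge. In (3.1), any incoming edge and any outgoing edge bound a common quadrant.

(b) Near the initial point $p$, use $(t,\psi)$ as coordinates. By (A2), each of the two arcs of $\Gamma$ at $p$ is a graph over an interval on one side of $\psi=c$. Choose a side that contains such an arc. On that side, the streamlines near the edge, followed backward, meet $\Gamma$ at points tending to $p$.

(c) Since $\partial E_j\subset\Sigma$, a band lies in $E_j$ or misses it. Rings lie in $E$ and strips do not. Choose a disc $D\subset E_j$ containing the compact set $E_j\setminus\mathcal U$. The connected set $E_j\setminus\overline D$ lies in a single band. Every band in $E_j$ meets this set, because it accumulates at $\Sigma$. ∎

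Let $\ell_e=\int_e|\mathbf b|\,dl$, let $\ell_B$ be the sum of the $\ell_e$ over the chain of $B$, and write $\ell_j=\ell_{B_j}$. The pair $(t,\psi)$ is a coordinate system on each band. On a ring, $t\in\mathbb R/\ell_B\mathbb Z$. On a strip, $t_-(r)\le t\le t_+(r)$, where $t_\pm$ are smooth and bounded, $t_-(0^+)=0$ and $t_+(0^+)=\ell_B$. The same pair gives two-sided coordinates near any compact subarc of an open edge.

The Jacobian is $\mathbf b\cdot\nabla t$. By Lemma 3.2, the matrix

$$A=\frac1{\mathbf b\cdot\nabla t}\begin{pmatrix}|\nabla\psi|^2&\nabla\psi\cdot\nabla t\\ \nabla\psi\cdot\nabla t&|\nabla t|^2\end{pmatrix}$$

is bounded. It has determinant one, so it is uniformly positive definite. Moreover, $A_{11}=1$ on the edges. In these coordinates,

$$\begin{aligned}\int|\mathbf b|^2w\,dx&=\iint A_{11}w\,dt\,d\psi,\qquad\int(\mathbf b\cdot\nabla w)\varphi\,dx=\iint w_t\varphi\,dt\,d\psi,\\ \int\nabla w\cdot\nabla\varphi\,dx&=\iint A(w_\psi,w_t)\cdot(\varphi_\psi,\varphi_t)\,dt\,d\psi .\end{aligned}\tag{3.2}$$

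In particular, the saddles cause no degeneracy. On a ring, $\overline w(r)$ denotes the mean of $w$ in $t$.

## 4. Asymptotic Analysis

### 4.1. Assumptions and Main Results

We assume (A1) and (A2). For the lower bounds on singular values we also use transversality:

**(A3)** $|\mathbf b\cdot\mathbf n|$ is bounded below by a positive constant a.e. on $\Gamma$ near $\Sigma\cap\Gamma$.

**Theorem 4.1.** *Assume (A1) and (A2). There are a constant $C$ and, for all small $\varepsilon$, controls $v_1^\varepsilon,\dots,v_m^\varepsilon$ supported in $\Gamma_-\cap\{r\le C\sqrt\varepsilon\}$ such that*

$$|v_j^\varepsilon|\le C,\qquad\|v_j^\varepsilon\|_\Gamma\to0,\qquad\|S_\varepsilon v_j^\varepsilon-1_{E_j}\|\to0 .$$

*If (A3) holds, then $\|v_j^\varepsilon\|_\Gamma\lesssim\varepsilon^{1/4}$.*

**Theorem 4.2.** *Assume (A1) and (A2). For every $y_d\in L^2(\Omega)$ and $\gamma>0$,*

$$\|u_\varepsilon-u_0\|_\Gamma+\|y_\varepsilon-y_0\|\to0\qquad\text{as }\varepsilon\to0,$$

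*where $u_0$ and $y_0$ are given by (2.4)–(2.5).*

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $S_\varepsilon:L^2(\Gamma)\to L^2(\Omega)$.

**Theorem 4.3.** *Assume (A1) and (A2). For small $\varepsilon$ there are linear functionals $\kappa_j^\varepsilon$ such that, for all $u\in L^2(\Gamma)$,*

$$|\kappa_j^\varepsilon(u)|\lesssim\varepsilon^{-1/4}\|u\|_\Gamma,\qquad\Big\|S_\varepsilon u-\sum_{j=1}^m\kappa_j^\varepsilon(u)1_{E_j}\Big\|\lesssim|\log\varepsilon|^{1/2}\|u\|_\Gamma.\tag{4.1}$$

*If (A3) holds, then*

$$\sigma_i\simeq\varepsilon^{-1/4}\quad(i\le m),\qquad\sigma_i\lesssim|\log\varepsilon|^{1/2}\quad(i>m).$$

*If (A3) holds and $\Sigma$ contains a saddle, then $\liminf_{\varepsilon\to0}|\log\varepsilon|^{-1/2}\sigma_i>0$ for every fixed $i$.*

By (4.1), $\|S_\varepsilon\|\lesssim\varepsilon^{-1/4}$, so the order $\varepsilon^{1/4}$ in Theorem 4.1 cannot be improved. Under (A3), the reduced Hessian $\gamma I+S_\varepsilon^*S_\varepsilon$ has exactly $m$ eigenvalues of order $\varepsilon^{-1/2}$, and the rest of its spectrum lies in $[\gamma,\gamma+C|\log\varepsilon|]$.

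### 4.2. Preliminary material

From (3.1) we obtain, for $0<\delta<\eta$,

$$r\lesssim|\mathbf b|^2\ \text{ on }\mathcal U,\qquad\int_{\mathcal U\cap\{r>\delta\}}|\mathbf b|^{-2}\lesssim|\log\delta|,\qquad|\{r<\delta\}|\lesssim\delta|\log\delta|.\tag{4.2}$$

For intervals $I'\subset I$ with $|I'|=\sqrt\varepsilon$ and $|I|\le R\sqrt\varepsilon$, we use the one-dimensional inequality

$$\int_Iv^2\le C_R\Big(\int_{I'}v^2+\varepsilon\int_I(v')^2\Big).\tag{4.3}$$

For a solution $y$ of (1.2), set

$$M_j(\delta;y)=\int_{B_j\cap\{r=\delta\}}y\,|\mathbf b|\,dl=\int_0^{\ell_j}yA_{11}\,dt .$$

Apply the divergence theorem to $y\nabla\psi$ on $B_j\cap\{\delta_1<r<\delta_2\}$. The integral of $\nabla y\cdot\nabla\psi$ vanishes by (2.3), with $\Phi$ a truncation of $r$ on $E_j$. Hence

$$|M_j(\delta_1;y)-M_j(\delta_2;y)|\lesssim\int_{B_j\cap\{\delta_1<r<\delta_2\}}|y|.\tag{4.4}$$

The next estimate will be applied to both states and adjoint states.

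**Lemma 4.4.** *Let $w\in H_0^1(\Omega)$ and $N\ge0$ satisfy*

$$\sqrt\varepsilon\|\nabla w\|\le N,\qquad|(\mathbf b\cdot\nabla w,\varphi)|\le N\big(\sqrt\varepsilon\|\nabla\varphi\|+\|\varphi\|_b\big)\quad\forall\varphi\in H_0^1(\Omega).\tag{4.5}$$

*Then*

$$\|w\|_{b,\Omega\setminus E}+\sum_j\Big(\|w-\overline w\|_{b,B_j}+\|w\|_{b,B_j\cap\{r<\sqrt\varepsilon\}}\Big)\lesssim N .$$

*Proof.* Let $\zeta(r)$ be the piecewise linear cutoff that vanishes within $\sqrt\varepsilon$ of the endpoints of $(0,\eta)$ and equals $1$ at distance at least $2\sqrt\varepsilon$ from them. On a band $B$, define

$$\begin{aligned}v&=w,&\varphi&=2t\zeta^2w&&\text{if }B\text{ is a strip},\\ v&=w-\overline w,&\varphi&=\zeta^2\int_0^tv\,dt'&&\text{if }B\text{ is a ring}.\end{aligned}$$

Extended by zero, $\varphi$ belongs to $H_0^1(\Omega)$. In both cases (3.2) gives

$$(\mathbf b\cdot\nabla w,\varphi)=-\iint\zeta^2v^2\,dt\,d\psi,\qquad\sqrt\varepsilon\|\nabla\varphi\|+\|\varphi\|_b\lesssim N+\|\zeta v\|_{b,B}.$$

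Thus $\|\zeta v\|_{b,B}\lesssim N$. We remove $\zeta$ by applying (4.3) in the variable $\psi$; on a strip, we first extend $w$ by zero beyond $t_\pm$. This gives

$$\|v\|_{b,B}\lesssim N.\tag{4.6}$$

Next let $n_B=\|w\|_{b,B\cap\{r<\sqrt\varepsilon\}}$. Suppose that a ring $B$ shares an edge with a band $B'$. Fix a compact $t$-interval $I$ inside this edge. By (4.6), and then by (4.3) across the edge,

$$n_B\lesssim N+\|\overline w\|_{L^2(0,\sqrt\varepsilon)}\lesssim N+\|w\|_{b,B\cap\{t\in I,\ r<\sqrt\varepsilon\}}\lesssim N+n_{B'}.$$

Consecutive quadrants at a saddle share an edge. By Lemmas 3.1 and 3.3(b), every band is therefore linked to a strip through shared edges. Hence $n_B\lesssim N$ for every band.

It remains to treat the compact set $\overline\Omega\setminus(E\cup\mathcal U)$. The contour $C$ through one of its points contains no critical point. It is not a closed curve, since a closed regular contour lies in $E$ or bounds an eddy. So $C$ is a point or a compact arc of an orbit. It lies in a flow box, which carries a smooth function $\theta$ with $\mathbf b\cdot\nabla\theta=1$.

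As a component of a compact level set, $C$ has a neighborhood $V$, compactly contained in the flow box, whose boundary misses that level set. A cutoff function of $\psi$ with small support, multiplied by $1_V$, is then a smooth first integral $\chi$ on $\overline\Omega$ equal to $1$ near $C$. Taking $\varphi=\theta\chi^2w$ in (4.5) gives $\|\chi w\|^2\lesssim N(N+\|\chi w\|)$. A finite covering completes the proof. ∎

States with $L^2$ boundary data need not lie in $H^1(\Omega)$. We smooth them on the scale $\varepsilon$.

**Lemma 4.5.** *For $y=S_\varepsilon u$ there is $w\in H_0^1(\Omega)$ that satisfies $\|y-w\|\lesssim\sqrt\varepsilon\|u\|_\Gamma$ and (4.5) with $N\lesssim\|u\|_\Gamma$.*

*Proof.* Let $\nu=\varepsilon/\|\mathbf b\|_{L^\infty(\Omega)}$, and let $P=(1-\nu^2\Delta)^{-1}$ with zero Dirichlet conditions. For $z\in H^2(\Omega)\cap H^1_0(\Omega)$, put $[z]^2=\|\nabla z\|^2+\nu^2\|\Delta z\|^2$. We use the trace inequality $\|g\|_\Gamma^2\lesssim\|g\|\|g\|_{H^1}$ and the estimate $\|z\|_{H^2}\lesssim\|\Delta z\|$ on convex domains [13]. Together with the definition of $L^*$, they give

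$$\varepsilon\|\partial_{\mathbf n}z\|_\Gamma\lesssim\sqrt\varepsilon\,[z],\qquad\|L^*z\|\lesssim[z].$$

Set $w=Py$. Then

$$(y,L^*w)=\varepsilon[w]^2+\nu^2(\Delta w,\mathbf b\cdot\nabla w)\ge\frac\varepsilon2[w]^2 .$$

By (2.1), $\sqrt\varepsilon\,[w]\lesssim\|u\|_\Gamma$. Hence $\|y-w\|=\nu^2\|\Delta w\|\lesssim\sqrt\varepsilon\|u\|_\Gamma$.

For $\varphi\in H_0^1(\Omega)$, let $z=P\varphi$. An eigenfunction expansion gives $[z]\le\|\nabla\varphi\|$ and $\|\varphi-z\|\le\nu\|\nabla\varphi\|$. By (2.1),

$$(\mathbf b\cdot\nabla w,\varphi)=(\mathbf b\cdot\nabla w,\varphi-z)-\varepsilon(\nabla w,\nabla z)+(w-y,L^*z)-\varepsilon\langle u,\partial_{\mathbf n}z\rangle .$$

Each term is bounded by $C\sqrt\varepsilon\|u\|_\Gamma\|\nabla\varphi\|$. ∎

### 4.3. Proof of Main Results

The proof has seven steps. Steps 1–3 prove Theorem 4.1, Step 4 proves Theorem 4.2, and Steps 5–7 prove Theorem 4.3.

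Fix $G\in C^\infty([0,\infty))$ with $G=0$ near $0$ and $G'=1$ on $[1,\infty)$. We use the following auxiliary problems: find $W_j^\varepsilon\in H^2(\Omega)\cap H_0^1(\Omega)$ such that

$$L^*W_j^\varepsilon=F_j^\varepsilon:=G''(|s|)\,|\mathbf b|^2\,1_{B_j}.\tag{4.7}$$

For a solution $y$ of (1.2), define

$$\mu_j^\varepsilon(y)=\varepsilon^{-1/2}(y,F_j^\varepsilon)=\int_0^1G''(s)\,M_j(\sqrt\varepsilon s;y)\,ds .$$

#### Step 1: Estimates for $\mu_j^\varepsilon$ and $W_j^\varepsilon$

**Lemma 4.6.** *Let $v_\varepsilon$ be uniformly bounded, and suppose that $S_\varepsilon v_\varepsilon$ converges weakly in $H^1_{\rm loc}(E_j)$ to a constant $\kappa$. Then $\mu_j^\varepsilon(S_\varepsilon v_\varepsilon)\to\ell_j\kappa$.*

*Proof.* We have $\int_0^1G''=1$. For $\delta>\sqrt\varepsilon$, (2.2) and (4.4) therefore give

$$|\mu_j^\varepsilon(S_\varepsilon v_\varepsilon)-M_j(\delta;S_\varepsilon v_\varepsilon)|\le C\,|\{r<\delta\}| .$$

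As $\varepsilon\to0$, $M_j(\delta;S_\varepsilon v_\varepsilon)\to\kappa M_j(\delta;1)$. As $\delta\to0$, $M_j(\delta;1)\to\ell_j$. ∎

**Lemma 4.7.** *On every band, $W=W_j^\varepsilon$ satisfies*

$$\iint(W_s^2+\varepsilon W_t^2)\,dt\,ds\lesssim1,\qquad\iint_{|s|<R}W^2\,dt\,ds\le C_R\quad\forall R>0.\tag{4.8}$$

*Proof.* By (3.2), $|(F_j^\varepsilon,\varphi)|\lesssim\varepsilon^{1/4}\|\varphi\|_{b,B_j\cap\{r<\sqrt\varepsilon\}}$. Thus (4.7) implies (4.5) with $N=\sqrt\varepsilon\|\nabla W\|+C\varepsilon^{1/4}$. By Lemma 4.4,

$$\varepsilon\|\nabla W\|^2=(F_j^\varepsilon,W)\lesssim\varepsilon^{1/4}N,$$

so $N\lesssim\varepsilon^{1/4}$. Since $d\psi=\sqrt\varepsilon\,ds$, the first bound follows from (3.2). The second follows from Lemma 4.4 and (4.3). ∎

#### Step 2: The limit equation on the separatrix graph

For a band $B$, let $\mathbb R_B$ be the open half-line determined by the sign of $s$ on $B$. Let $I_B=(0,\ell_B)$ for a strip and $I_B=\mathbb R/\ell_B\mathbb Z$ for a ring.

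Take any sequence $\varepsilon\to0$. On strips, extend $W_j^\varepsilon$ by zero beyond $t_\pm$. By (4.8), there is a subsequence along which, for all $j$ and $B$, the functions $W_j^\varepsilon$ and $\partial_sW_j^\varepsilon$ converge weakly in $L^2$ on bounded subsets of $I_B\times\mathbb R_B$. Call the limit $W_j$. Then

$$\partial_sW_j\in L^2(I_B\times\mathbb R_B).\tag{4.9}$$

Set $Z_j=W_j+G(|s|)1_{B_j}$.

Along an edge $e$, the limits on its two sides form a function $Z_j^e$ on $(0,\ell_e)\times\mathbb R$. It has no jump at $s=0$, because (4.8) also holds in the two-sided coordinates. By (4.8) and (4.9), $(1+s^2)^{-1}Z_j^e$ is square integrable.

**Lemma 4.8.** *The equation*

$$\partial_tZ_j+\partial_s^2Z_j=0\tag{4.10}$$

*holds on $(0,\ell_e)\times\mathbb R$ for every edge and on $I_B\times\mathbb R_B$ for every band. Moreover, let $B$ be a strip with first edge $e$, and let $U\in C_c^\infty(\mathbb R_B)$. Let $v_{B,U}^\varepsilon$ equal $U(s)$ on $B\cap\Gamma_-$ and zero on the rest of $\Gamma$. Then, along the subsequence,*

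$$\mu_j^\varepsilon(S_\varepsilon v^\varepsilon_{B,U})\to\int Z_j^e(0,s)\,U(s)\,ds.\tag{4.11}$$

*Proof.* For $\varphi\in C^\infty(\overline\Omega)$, (2.1) and Green's formula give

$$\mu_j^\varepsilon\big(S_\varepsilon(\varphi|_\Gamma)\big)=\varepsilon^{-1/2}\Big[(F_j^\varepsilon,\varphi)-\varepsilon(\nabla W_j^\varepsilon,\nabla\varphi)-(W_j^\varepsilon,\mathbf b\cdot\nabla\varphi)\Big].\tag{4.12}$$

Let $\varphi=\phi(t,s)$ in one of the coordinate regions and $\varphi=0$ elsewhere, where $\phi$ is one of the fixed smooth functions chosen below. By (3.2), the right side of (4.12) is

$$\iint\Big[A_{11}G''(|s|)1_{B_j}\phi-A(\partial_sW_j^\varepsilon,\sqrt\varepsilon\,\partial_tW_j^\varepsilon)\cdot(\phi_s,\sqrt\varepsilon\,\phi_t)-W_j^\varepsilon\phi_t\Big]dt\,ds .$$

Here $A$ is evaluated at $\psi=c+\sqrt\varepsilon s$. It is bounded and converges for every $t$ that does not correspond to a vertex, with $A_{11}\to1$. The functions $\sqrt\varepsilon\,\partial_tW_j^\varepsilon$ are bounded in $L^2$ and tend to zero as distributions, so they tend to zero weakly. On a strip, the regions between $t_-$ and $0$, and between $t_+$ and $\ell_B$, have vanishing measure for bounded $s$. They do not contribute, by (4.8). After integration by parts in the term containing $G$, the limit is

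$$-\iint(\partial_sZ_j\,\phi_s+Z_j\phi_t)\,dt\,ds.\tag{4.13}$$

First let $\phi$ be compactly supported in $(0,\ell_e)\times\mathbb R$ or in $I_B\times\mathbb R_B$. Then $\varphi|_\Gamma=0$ for small $\varepsilon$, so (4.13) vanishes. This proves (4.10). In particular, $Z_j^e$ is continuous on $[0,\ell_e]$ with values in the tempered distributions.

Next, on the strip $B$, let $\phi=U(s)\theta(t)$, where $\theta=1$ for $t\le\ell_e/3$ and $\theta=0$ for $t\ge2\ell_e/3$. Then $\varphi|_\Gamma=v^\varepsilon_{B,U}$ for small $\varepsilon$. By (4.10), $g(t)=\int Z_j^eU\,ds$ satisfies $g'=\int\partial_sZ_j^e\,U'\,ds$. Thus (4.13) equals $-\int_0^{\ell_e}(g\theta)'\,dt=g(0)$. ∎

#### Step 3: Unique continuation and the controls $v_j^\varepsilon$

**Lemma 4.9.** *As $B$ and $U$ vary, the vectors in $\mathbb R^m$ formed by the limits (4.11), $j=1,\dots,m$, span $\mathbb R^m$.*

*Proof.* Let $a\in\mathbb R^m$ be orthogonal to all these vectors, and put $Z=\sum_ja_jZ_j$. On an edge, the Fourier transform of (4.10) in $s$ gives

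$$\widehat{Z^e}(0,k)=e^{-tk^2}\,\widehat{Z^e}(t,k),\qquad0<t\le\ell_e .$$

Thus $Z^e(0,\cdot)$ is the convolution of a Gaussian with a tempered distribution, and is real analytic. The same identity shows that $Z^e(0,\cdot)=0$ forces $Z^e=0$. Hence

$$Z^e(0,\cdot)=0\text{ on a half-line}\quad\Longrightarrow\quad Z^e\equiv0.\tag{4.14}$$

If $e$ starts on $\Gamma$, it is the first edge of a strip $B$ by Lemma 3.3(b). By the choice of $a$, $Z^e(0,\cdot)=0$ on $\mathbb R_B$. So $Z^e\equiv0$.

Now suppose that $Z^e\equiv0$, that $e$ ends at a saddle, and that $e'$ starts there. By Lemma 3.3(a), $e'$ follows $e$ in some band $B$. For $U\in C_c^\infty(\mathbb R_B)$, equation (4.10) on $B$ shows that $t\mapsto\int ZU\,ds$ is continuous across the saddle. Thus $Z^{e'}(0,\cdot)=0$ on $\mathbb R_B$, and (4.14) gives $Z^{e'}\equiv0$.

By Lemma 3.1, $Z$ vanishes on every edge. On $B_j$ this means $\sum_ia_iW_i=-a_jG(|s|)$. Since $G'=1$ on $[1,\infty)$, (4.9) forces $a_j=0$. ∎

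*Proof of Theorem 4.1.* Choose $m$ pairs $(B,U)$ whose limit vectors form a basis. For small $\varepsilon$ in the subsequence, there are linear combinations $v_j^\varepsilon$ of the corresponding controls, with bounded coefficients, such that

$$\mu_i^\varepsilon(S_\varepsilon v_j^\varepsilon)=\ell_j\delta_{ij},\qquad|v_j^\varepsilon|\le C,\qquad\operatorname{supp}v_j^\varepsilon\subset\Gamma_-\cap\{r\le C\sqrt\varepsilon\}.\tag{4.15}$$

Such controls exist for all small $\varepsilon$ with a single $C$. Otherwise there would be $\varepsilon_n\to0$ for which (4.15) has no solution with $C=n$, and Step 2 applied to this sequence would give a contradiction.

The supports shrink to the finite set $\Sigma\cap\Gamma$, so $\|v_j^\varepsilon\|_\Gamma\to0$. Under (A3) they have length $O(\sqrt\varepsilon)$, because $|\mathbf b\cdot\mathbf n|$ is the modulus of the tangential derivative of $\psi$.

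By (2.2) and Lemma 2.3, every sequence of states $S_\varepsilon v_j^\varepsilon$ with $\varepsilon\to0$ has a strongly convergent subsequence. The limit vanishes on $O$ and is constant on each eddy. Lemma 4.6 and (4.15) identify it as $1_{E_j}$. ∎

#### Step 4: Convergence of $u_\varepsilon$ and $y_\varepsilon$

*Proof of Theorem 4.2.* The projections $(u_\varepsilon,y_\varepsilon)$ are bounded. Let $(u,y)$ be their weak limit along a sequence $\varepsilon\to0$. By Lemma 2.3, $(u,y)\in\mathcal G_0$.

Let $(v,Y)\in\mathcal G_0$ with $v$ bounded. By truncation, such pairs are dense in $\mathcal G_0$. By Lemma 2.3, along a subsequence $S_\varepsilon v$ converges strongly to $Y-\sum_ja_j1_{E_j}$ for some numbers $a_j$. By Theorem 4.1, the controls $v+\sum_ja_jv_j^\varepsilon$ converge strongly to $v$, and their states converge strongly to $Y$. Testing the optimality condition with these controls and passing to the limit gives

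$$(y-y_d,Y)+\gamma\langle u,v\rangle=0 .$$

Hence $(u,y)=(u_0,y_0)$, and the whole family converges weakly. The convergence is strong because

$$\gamma\|u_\varepsilon\|_\Gamma^2+\|y_\varepsilon\|^2=(y_\varepsilon,y_d)\to(y_0,y_d)=\gamma\|u_0\|_\Gamma^2+\|y_0\|^2 .\qquad∎$$

#### Step 5: A weighted estimate for the state

In Steps 5 and 6, $y=S_\varepsilon u$ and $w$ is the function from Lemma 4.5.

**Lemma 4.10.** *There is a fixed $\delta\in(0,\eta)$ such that $\kappa_j=\kappa_j^\varepsilon(u):=M_j(\delta;y)/M_j(\delta;1)$ satisfies*

$$\Big\|y-\sum_j\kappa_j1_{E_j}\Big\|_b+\sum_j\Big(\|y-\kappa_j\|_{E_j\cap\{r\ge\delta\}}+\varepsilon^{1/4}|\kappa_j|\Big)\lesssim\|u\|_\Gamma .$$

*Proof.* By Lemmas 4.4 and 4.5,

$$\|y\|_{b,\Omega\setminus E}+\sum_j\Big(\|y-\overline y\|_{b,B_j}+\|y\|_{b,B_j\cap\{r<\sqrt\varepsilon\}}\Big)\lesssim\|u\|_\Gamma.\tag{4.16}$$

Let $v=y-\kappa_j$ and $V=B_j\cap\{r<\delta\}$. The function $v$ solves the differential equation in (1.2), and $M_j(\delta;v)=0$. For $0<\rho<\delta$, (4.4), (4.2) and the Cauchy–Schwarz inequality give

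$$|M_j(\rho;v)|\lesssim|\log\rho|^{1/2}\|v\|_{b,V}.$$

On the other hand,

$$M_j(\rho;v)=\overline v(\rho)M_j(\rho;1)+\int_0^{\ell_j}(y-\overline y)A_{11}\,dt,\qquad M_j(\rho;1)\simeq1 .$$

Solving for $\overline v$, squaring and integrating in $\rho$ gives

$$\|v\|_{b,V}^2\lesssim\|y-\overline y\|_{b,B_j}^2+\delta|\log\delta|\,\|v\|_{b,V}^2,$$

with a constant independent of $\delta$ and $\varepsilon$. Fix $\delta$ so small that the last term can be absorbed. Then $\|v\|_{b,V}\lesssim\|u\|_\Gamma$.

Now use (2.3) with $\chi=\min\{1,(2r/\delta-1)_+\}1_{E_j}$, together with the Poincaré inequality:

$$\|v\|_{E_j\cap\{r\ge\delta\}}\lesssim\|\nabla(\chi v)\|=\|v\nabla\chi\|\lesssim\|v\|_{b,V}.$$

Finally, on $V'=B_j\cap\{r<\sqrt\varepsilon\}$ we have

$$\varepsilon^{1/4}|\kappa_j|\simeq\|\kappa_j\|_{b,V'}\le\|v\|_{b,V'}+\|y\|_{b,V'}.$$

These bounds and (4.16) prove the lemma. ∎

#### Step 6: Removing the weight at the saddles

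**Lemma 4.11.** *The functionals of Lemma 4.10 satisfy (4.1).*

*Proof.* The first bound is contained in Lemma 4.10. For the second, let $\chi_j=\min\{1,r/\sqrt\varepsilon\}1_{E_j}$. This is a first integral in $H_0^1(\Omega)$, and by (3.2) and (4.2),

$$\sqrt\varepsilon\|\nabla\chi_j\|+\|\chi_j-1_{E_j}\|_b\lesssim\varepsilon^{1/4},\qquad\|\chi_j-1_{E_j}\|\lesssim\varepsilon^{1/4}|\log\varepsilon|^{1/2}.$$

Put $q=w-\sum_j\kappa_j\chi_j$. By Lemmas 4.5 and 4.10, $q$ satisfies (4.5) with $N=C\|u\|_\Gamma$, and

$$\|q\|_b+\|q\|_{E\cap\{r\ge\delta\}}\lesssim N .$$

It suffices to prove $\|q\|\lesssim|\log\varepsilon|^{1/2}N$. Only neighborhoods of the saddles on $\Sigma$ remain to be estimated.

Use the coordinates (3.1) and a fixed smooth cutoff $\omega$ equal to $1$ near the saddle. Let

$$\theta=\log\frac{\xi_2^2+\varepsilon}{\xi_1^2+\varepsilon},\qquad\text{so that}\qquad\mathbf b\cdot\nabla\theta=2\lambda\Big(\frac{\xi_1^2}{\xi_1^2+\varepsilon}+\frac{\xi_2^2}{\xi_2^2+\varepsilon}\Big).$$

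We have $|\theta|\lesssim|\log\varepsilon|$ and $|\nabla\theta|\lesssim\varepsilon^{-1/2}$. Also $|\mathbf b|\gtrsim1$ on the support of $\nabla\omega$. Taking $\varphi=\omega^2\theta q$ in (4.5) and integrating by parts gives

$$\int\omega^2q^2\,\mathbf b\cdot\nabla\theta\lesssim|\log\varepsilon|\,N^2+N\|\omega q\| .$$

The weight $\mathbf b\cdot\nabla\theta$ is nonnegative, and is bounded below by a positive constant for $|\xi|\ge\sqrt\varepsilon$. A scaled Poincaré inequality gives

$$\|q\|_{\{|\xi|<\sqrt\varepsilon\}}\lesssim\|q\|_{\{\sqrt\varepsilon<|\xi|<2\sqrt\varepsilon\}}+\sqrt\varepsilon\|\nabla q\| .$$

Hence $\|\omega q\|^2\lesssim|\log\varepsilon|N^2+N\|\omega q\|$, which proves the claim. ∎

#### Step 7: Estimates for the singular values

*Proof of Theorem 4.3.* By Lemma 4.11, $\sigma_1\lesssim\varepsilon^{-1/4}$ and $\sigma_{m+1}\lesssim|\log\varepsilon|^{1/2}$. Assume (A3). By Theorem 4.1, for small $\varepsilon$ and all $a\in\mathbb R^m$,

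$$\Big\|\sum_ja_jv_j^\varepsilon\Big\|_\Gamma\lesssim\varepsilon^{1/4}|a|,\qquad\Big\|S_\varepsilon\sum_ja_jv_j^\varepsilon\Big\|\gtrsim|a| .$$

The max–min principle gives $\sigma_i\gtrsim\varepsilon^{-1/4}$ for $i\le m$.

Suppose also that $\Sigma$ contains a saddle. By Lemmas 3.1 and 3.3(b), some strip $B$ passes a saddle. By (3.1), the travel time along its streamline at level $r$ is at least a constant times $|\log r|$.

Fix $i$ and an $i$-dimensional subspace of $C_c^\infty(1,2)$; constants may now depend on $i$. Let $U$ belong to this subspace and have unit $L^2$ norm. Put

$$\rho=\varepsilon^{1/4},\qquad Y=U(r/\rho)1_B,\qquad u=Y|_\Gamma .$$

Then $Y$ is a smooth first integral. By (A3), the coarea formula and (3.2),

$$\|u\|_\Gamma^2\lesssim\rho,\qquad\|Y\|^2\gtrsim\rho|\log\rho|,\qquad\|\nabla Y\|^2\lesssim\rho^{-1}.$$

The difference $q=Y-S_\varepsilon u\in H_0^1(\Omega)$ solves $-\varepsilon\Delta q+\mathbf b\cdot\nabla q=-\varepsilon\Delta Y$. Thus $\|\nabla q\|\le\|\nabla Y\|$, and $q$ satisfies (4.5) with $N\lesssim(\varepsilon/\rho)^{1/2}=\rho^{3/2}$.

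On the support of $Y$ we have $|\mathbf b|^2\gtrsim\rho$ by (4.2). Lemma 4.4 therefore gives $\|q\|_{\operatorname{supp}Y}\lesssim\rho$. Hence

$$\|S_\varepsilon u\|\ge\|Y\|-C\rho\gtrsim|\log\varepsilon|^{1/2}\|u\|_\Gamma .$$

The map $U\mapsto u$ is linear and injective, so the max–min principle completes the proof. ∎

## 5. Examples

**A cellular flow.** Let $\Omega=(0,1)^2$, let $K\ge1$ be an integer, and take

$$\psi=\sin\big((K+\tfrac12)\pi x_1-\tfrac\pi4\big)\,\sin\big((K+\tfrac12)\pi x_2-\tfrac\pi4\big).$$

The critical points are nondegenerate, and none lies on $\Gamma$. The zero set of $\psi$ is a grid with $K^2$ complete cells. These are the eddies, since the incomplete cells contain no center. The set $\Sigma$ is the grid, which meets $\Gamma$ at right angles. Thus (A1)–(A3) hold, and Theorem 4.3 gives the singular values stated in the introduction.

Let $P_Ky_d$ be the cell average of $y_d$ on each complete cell, and zero elsewhere. Since $(0,P_Ky_d)\in\mathcal G_0$, Theorem 4.2 gives

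$$\lim_{\varepsilon\to0}\min J_\varepsilon\le\tfrac12\|y_d-P_Ky_d\|^2 .$$

The right side tends to zero as $K\to\infty$. So, for any $y_d\in L^2(\Omega)$ and any $\gamma>0$, a sufficiently fine and then sufficiently fast cellular flow makes the optimal cost arbitrarily small.

**A rigid rotation.** Let $\Omega=(-1,1)^2$ and $\psi=|x|^2/2$. The only eddy is the unit disc, and $\Sigma$ is the unit circle. Conditions (A1) and (A2) hold, while (A3) fails. The optimal state converges on the disc to the mean of $y_d$ over the disc. Controls concentrated at the four points of tangency suffice to produce this value.

**The limit control is not nearly optimal.** For any flow satisfying (A1) and (A2) with $m\ge1$, take $y_d=1_{E_1}$. Then $u_0=0$ and $y_0=y_d$, so

$$\|u_\varepsilon-u_0\|_\Gamma\to0,\qquad J_\varepsilon(u_\varepsilon)\to0,\qquad J_\varepsilon(u_0)=\tfrac12|E_1| .$$

By (2.2), $\liminf\|u_\varepsilon\|_{L^\infty}\ge1$. The entire effect of the optimal control is therefore carried by a part that disappears in the $L^2(\Gamma)$ limit. An error of size $o(\varepsilon^{1/4})$ in the control guarantees a small error in the resulting state. Under (A3), an error of size $O(\varepsilon^{1/4})$ does not.

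## 6. Conclusion

We identified the vanishing diffusion limit of the Dirichlet control problem on a convex polygon for incompressible flows satisfying (A1) and (A2). The limit is an inflow control problem for the transport equation, together with one free constant for each eddy. Under the transversality condition (A3), we also showed that the singular values of order $\varepsilon^{-1/4}$ count the eddies exactly.

Several questions remain open. We do not know how the constant in Theorem 4.1 grows with the number of cells, or at what rate the optimal controls converge. We also do not know how fine a mesh must be for the HDG method of [15] to reproduce the free constants.
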